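# SMALLEST EXPLANATIONS OF BOOLEAN RELATIONAL GNNS CAN NEED DOUBLY EXPONENTIAL TRAINING INSTANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A relational graph neural network (R-GNN) with max aggregation and binary embeddings can be decoded into description logic by fitting the smallest description that agrees with it on small instances. We show that small descriptions and small instances can be incompatible. We study two-layer networks on graphs with $k$ unary predicates, for instance classes that contain all forests. If edge messages use one coordinate, the messages on two-object instances suffice to build a description that is correct everywhere, provided that it is not minimized. Yet for one such network with $O(k)$ nonzero parameters, every smallest DNF over layer-wise features is wrong, even when fitted to all instances with up to $2^{k-O(\log k)}$ objects. For another, on sparse classes such as forests or planar graphs, every smallest $\mathcal{ALCI}$ TBox is wrong when fitted to all instances with up to $2^{2^{k-O(\log k)}}$ objects. Both bounds are tight up to the $O(\log k)$ term. Behind the second is a TBox of size $O(k^2\log n)$ that imitates the network on all sparse instances with $n$ objects, whereas a correct TBox needs size $2^k$. The same doubly exponential failure affects the smallest symbolic policies in a planning domain that a three-layer network solves optimally. All our networks are built by hand.

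## 1 INTRODUCTION

General policies for planning are learned from small instances and run on large ones. They can be represented by rules over description-logic concepts (Francès et al., 2021) or by R-GNNs (Ståhlberg et al., 2022). Anonymous (2027) connects the two by decoding a trained Boolean R-GNN into concepts, and gives two guarantees. The decoded concepts are smallest DNFs over a feature pool derived from the network, and instances of bounded size form a *complete* training set, which exhibits everything the encoder can do to an object. That work suggests, without proof, that concepts fitted on a complete set stay correct. It also reports that searching the full concept grammar, where this succeeds, gives still smaller concepts.

In this paper, we ask how far the two guarantees can be pushed together: *how large must the sampled instances be before the smallest description of the network is a correct one?* We call this size the *cutoff* of a decoder. In the worst case, minimizing a DNF makes the cutoff exponential, and minimizing over all TBoxes makes it doubly exponential (Table 1). The sample does not lack information: among networks of their kind, our examples are determined by instances with three objects. The decoder fails because a wrong description is shorter than every correct one.

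Table 1: Cutoffs for two-layer networks on graph classes that contain all forests. Here $k$ is the number of unary predicates, and $d$ is the number of coordinates used by edge messages.

| decoder | some network with $d=1$ and $O(k)$ parameters | every network |
|---|---|---|
| unminimized DNF, built from the messages | – | $d+1$ |
| smallest DNF over the pool | $\Omega(2^k/k^{3/2})$ | $2^k+1$ |
| smallest TBox, on sparse classes | $2^{\Omega(2^k/k^2)}$ | $2^{2^{O(dk)}}$ |

In this setting, our contributions are:

- An **exponential lower bound** for the DNF decoder of Anonymous (2027), tight up to a polynomial factor in $k$ (Section 4). With 16-bit embeddings, the size used in that paper, all instances with up to 3,432 objects are not enough.
- A **doubly exponential lower bound** for smallest TBoxes on sparse classes, with a matching upper bound (Section 5). It follows from a trade-off, tight up to polynomial factors in $k$, between the size of a description and the instance size up to which it is right.
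- A **counterexample** to the suggestion above: every smallest concept consistent with a complete training set can be wrong (Section 5.3).
- A **planning domain** in which the smallest symbolic policy that is optimal up to doubly exponential size fails on a larger instance (Section 6).

## 2 BACKGROUND

**States.** Until Section 6, there are unary predicates $p_1,\dots,p_k$ and one symmetric, irreflexive binary predicate $r$. A state is thus a finite graph in which every object $o$ has a *label* $\lambda(o)\in\{0,1\}^k$. We identify a class $\mathcal Q$ of instances with the class of its states, and we *always assume that $\mathcal Q$ contains all forests*. The set $\mathcal Q_n$ consists of the states with at most $n$ objects.

A class is *sparse* if, for a fixed $\delta$, all subgraphs of its members have average degree at most $\delta$. Forests and planar graphs are examples. Constants in our bounds may depend on $\delta$, and logarithms are binary.

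**Networks.** We use the encoder of Anonymous (2027). All embeddings start at $\mathbf 0$. In each layer, every atom sends each of its arguments a message, which an MLP for its predicate computes from the embeddings of the arguments. Every object also has an atom $\mathsf{object}(o)$. The *aggregate* of an object is the componentwise maximum of its messages. An update MLP, followed by thresholding, maps the old embedding and the aggregate to a new binary embedding. Weights are shared across layers.

Let $\mu(x,y)$ be the maximum of the two messages that an object with embedding $x$ receives from a neighbor with embedding $y$. A network has *bandwidth* $d\ge1$ if, outside a fixed set of $d$ coordinates, $\mu(x,y)$ does not depend on $y$.

**Descriptions.** $\mathcal{ALCI}$ concepts are built from predicates, $\top$ and $\bot$ by $\neg,\sqcap,\sqcup$ and *restrictions* $\exists r.E$ and $\forall r.E$. By symmetry, we identify $r^-$ with $r$. The size of a concept is the number of nodes in its syntax tree, where $\sqcap$ and $\sqcup$ may have any number of children.

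A *TBox* is an acyclic list of concept definitions with a designated output. A defined name counts as one node, and the size of the TBox is the total size of its definitions. In proofs, we read $\forall r.E$ as $\neg\exists r.\neg E$. A TBox with $q$ restrictions has size at least $q$, and its unfolded concepts have quantifier depth at most $q$.

**Decoders.** Fix a two-layer network and one of its last-layer vectors. The objects that receive this vector form the *target*. A description is *consistent* with a set of states if it defines the target in each of them. It is *correct* if it is consistent with all of $\mathcal Q$. We consider three decoders, each run to completion:

- The *DNF decoder* of Anonymous (2027) first finds a concept $C_y$ for each layer-1 vector $y$, as a DNF over the features $p_i$ and $\exists r.\top$. It then returns a consistent DNF over the pool of features $C_y$, $p_i$ and $\exists r.C_y$ whose conjunctions have the least total size.
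- The *concept decoder* returns a smallest consistent concept. This is the decoding problem as posed in Definition 1 of that paper.
- The *TBox decoder* returns a smallest consistent TBox.

**Definition 1** (Cutoff)**.** The cutoff of a decoder for a target is the least $N$ such that, for all $n\ge N$, every possible output of the decoder on the sample $\mathcal Q_n$ is correct.

## 3 SMALL STARS SUFFICE WITHOUT MINIMIZATION

The layer-1 embedding of an object depends only on its label and on whether it has a neighbor. So we can cut a state down to a *star*, consisting of an object and a nonempty set of its neighbors, without changing their layer-1 embeddings. We also count a single object as a star.

If we keep one neighbor of each label, the center has the same embeddings and message sets as before, for all weights. Hence the stars with at most $2^k+1$ objects are a complete training set in the sense of Anonymous (2027). For a given network, much less is needed.

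**Proposition 1** (Upper bounds)**.** *Consider a target of a two-layer network of bandwidth $d$.*

*(a) A correct TBox of size $2^{O(dk)}$, consisting of DNFs over the pool, can be built from the function $\mu$ and the network's computations on stars with at most $d+1$ objects.*

*(b) If a target of another such network agrees with it on all stars with at most $2d+1$ objects, then the two agree on all graphs.*

*(c) The cutoff of the DNF decoder is at most $2^k+1$.*

*(d) If some correct TBox has size $S$, then the cutoff of the TBox decoder is at most $(2S+1)^S$. In particular, it is at most $2^{2^{O(dk)}}$.*

The proof is in Appendix A.1. The DNF in (a) has one conjunction per small star. It requires the neighbors seen in that star, and forbids every neighbor whose message would raise the aggregate. Such a conjunction is sound on all instances, whatever the sample.

## 4 SMALLEST DNFS NEED EXPONENTIAL INSTANCES

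A minimizer drops any conjunction that the others cover on the sample. We arrange for one conjunction to be covered by exponentially many others, until an object has so many neighbors that all of them fail at once.

Let $k=2m+\ell$ with $m\ge2$ and $5\cdot2^\ell\ge m+6$. Write a label as $(u,w)$ with $u\in\{0,1\}^{2m}$ and $w\in\{0,1\}^\ell$, and read $u$ as a subset of $\{1,\dots,2m\}$. The target consists of the objects with

- $|u|=2m$, or
- $|u|=m$ and no neighbor labeled $(u,0^\ell)$.

**Theorem 1** (Smallest DNFs)**.** *This is a target of a two-layer network with $k$-bit embeddings, bandwidth one and $O(k)$ nonzero parameters. For $2\le n\le\binom{2m}{m}$, every output of the DNF decoder on $\mathcal Q_n$ is incorrect. For all large $k$, one can choose $m$ and $\ell$ so that the cutoff is $\Omega(2^k/k^{3/2})$.*

The proof is in Appendix A.3. Taking $m=7$ and $\ell=2$ gives $k=16$ and $\binom{14}{7}=3432$.

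**What this means for decoding.** Anonymous (2027) observes test errors that arise from unseen feature vectors, although no unseen embedding occurs. In our example, all embeddings occur with two objects, and such errors persist up to exponential size. A certificate of minimality does not protect against them. The construction of Proposition 1(a) does.

## 5 SMALLEST TBOXES NEED DOUBLY EXPONENTIAL INSTANCES

We now allow arbitrary TBoxes. The target is
$$\mathsf{Match}=\{o:\ o\text{ has a neighbor with the same label}\}.$$
A message sees both ends of an edge. Hence $\mathsf{Match}$ is a target of a two-layer network with $(k+1)$-bit embeddings, bandwidth one and $O(k)$ nonzero parameters (Appendix A.2).

### 5.1 SHORT DESCRIPTIONS FOR SMALL INSTANCES

For a concept $B$, define
$$\mathrm{Pure}(B)=B\sqcap\mathop{\sqcap}_{i=1}^{k}\Big(\big(p_i\sqcap\forall r.(\neg B\sqcup p_i)\big)\sqcup\big(\neg p_i\sqcap\forall r.(\neg B\sqcup\neg p_i)\big)\Big),$$
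$$\mathrm{Det}(B)=\big(\mathrm{Pure}(B)\sqcap\exists r.B\big)\sqcup\big(B\sqcap\exists r.\mathrm{Pure}(B)\big).$$
An object of $B$ is pure if all its neighbors in $B$ share its label. Therefore $\mathrm{Det}(B)\subseteq\mathsf{Match}$ in every state. Moreover, if $B$ contains both ends of an edge and one end is pure, then $\mathrm{Det}(B)$ contains both ends.

An object of small degree can be made pure by hashing away its neighbors with other labels. It then reports the matches on its edges to both ends, and it can be removed. In a sparse graph, half of the objects have small degree, so $\log n$ passes remove everything. Each pass adds only $O(k^2)$ nodes to the TBox.

### 5.2 LONG DESCRIPTIONS FOR ALL INSTANCES

This shortcut cannot work at every size. Consider a deep tree in which every inner object sees all labels except its own. Near the root, the truth of a concept depends only on the label. A restriction $\exists r.E$ can notice a new edge between two objects labeled $x$ only if $E$ holds for $x$ and for no other label. So every label needs a restriction of its own.

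Let $s_{\mathcal Q}(n)$ be the least size of a TBox consistent with $\mathsf{Match}$ on $\mathcal Q_n$.

**Theorem 2** (Size against range)**.** *Let $n\ge2$.*

*(a) If $\mathcal Q$ is sparse, then $\min\{2^k,(\log n-1)/k\}\le s_{\mathcal Q}(n)\le O(k^2\log n)$.*

*(b) If $\mathcal Q$ is the class of all graphs and $n\le2^k$, then $\lfloor n/2\rfloor\le s_{\mathcal Q}(n)\le O(nk^3)$.*

*(c) For every $\mathcal Q$, a correct TBox has at least $2^k$ restrictions. There is a correct one with exactly $2^k$ restrictions and size $O(k2^k)$.*

The proof is in Appendices A.4 and A.5. The network has $2^k$ layer-1 vectors, so by (c), the pool's one restriction per vector cannot be reduced. Comparing (c) with (a) and (b) gives our main result.

**Theorem 3** (Smallest TBoxes)**.** *Let the target be $\mathsf{Match}$.*

*(a) Let $\mathcal Q$ be sparse. There is $c>0$ such that, for all $\alpha\ge1$ and $2\le n\le2^{c2^k/(\alpha k^2)}$, and for every sample from $\mathcal Q_n$, every consistent TBox within a factor $\alpha$ of the smallest size is incorrect. The cutoff $N$ of the TBox decoder satisfies*
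$$\log\log N=k\pm O(\log k).$$

*(b) Let $\mathcal Q$ be the class of all graphs. For every $\varepsilon\in(0,\frac12)$ there is $C$ such that the following holds whenever $n\ge2$ and $Cnk^3\le2^k$. Every smallest TBox for a sample from $\mathcal Q_n$ misclassifies more than a $\frac12-\varepsilon$ fraction of the larger side of some complete bipartite graph with at most $2Cnk^3$ objects.*

The proof is in Appendix A.6. By (a), even minimizing within a factor $2^{k/2}$ needs doubly exponential instances. By (b), on unrestricted graphs the decoder can drop to chance level on instances only $O(k^3)$ times larger than those it has seen.

### 5.3 SINGLE CONCEPTS

Smallest descriptions also fail when definitions cannot be shared.

**Theorem 4** (Smallest concepts)**.** *For the target $\mathsf{Match}$ and all large $k$:*

*(a) Every smallest concept consistent with the stars of at most $2^k+1$ objects is incorrect, although these stars are a complete training set.*

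*(b) The cutoff of the concept decoder is $\Omega(2^{k/2}/k^2)$.*

*(c) If $\mathcal Q$ is sparse and concepts may also use number restrictions $(\ge j\ r.E)$, then the cutoff of the concept decoder is $2^{\Omega(2^{k/2}/k)}$.*

The proof is in Appendix A.7. For (a), the concept $\mathrm{Det}(\top)$ has size $O(k)$ and is right on every star.

**Limits.** Our lower bounds are worst-case statements about hand-built weights, and the number of unary predicates grows with $k$. They make no claim about trained networks on the benchmarks of Anonymous (2027). The short TBoxes of Theorem 2 are much deeper than the network, although Theorem 4(b) needs only quantifier depth one. We do not know whether single $\mathcal{ALCI}$ concepts, without number restrictions, can have a doubly exponential cutoff.

## 6 SMALLEST POLICIES FAIL TOO: PAIRS

A symbolic policy need not reproduce the embeddings, so it might avoid the problem by using other concepts. In the following domain, it cannot.

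An instance of *Pairs* has two rooms $\rho_1,\rho_2$ and a set of items, each $\mathsf{in}$ exactly one room. The items of each room form a labeled forest under $r$. There are no other $r$-atoms, and no $p_i$ holds for a room. At least one room contains two adjacent items with equal labels. Initially, $\mathsf{door}(\rho_1,\rho_2)$ and $\mathsf{door}(\rho_2,\rho_1)$ hold. The goal is the nullary atom $\mathsf{done}$, and there are two action schemas:

- $\mathsf{enter}(\rho,\rho')$ requires $\mathsf{door}(\rho,\rho')$, deletes both door atoms, and adds $\mathsf{here}(\rho)$.
- $\mathsf{report}(a,b,\rho)$ requires $\mathsf{here}(\rho)$, $\mathsf{in}(a,\rho)$, $r(a,b)$ and $\bigwedge_i(p_i(a)\leftrightarrow p_i(b))$, and adds $\mathsf{done}$.

Concepts may now use all these predicates and the inverses of all roles. A *policy over a TBox* is any policy whose allowed actions depend only on the applicable actions and on the extensions of the TBox's concepts in the current state and its successors. This includes all rules over concept counts. A policy solves an instance if all its runs reach the goal.

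**Theorem 5** (Smallest policies)**.** *In Pairs:*

*(a) A three-layer network with $O(k)$ nonzero parameters is an optimal policy on every instance.*

*(b) For $n\ge2$, one rule over the sign of a count change, with a TBox of size $O(k^2\log n)$, is optimal on every instance with at most $n$ objects.*

*(c) Every policy over a TBox with fewer than $2^k/6$ restrictions fails on some instance.*

*Hence there is $c>0$ such that, for $2\le n\le2^{c2^k/k^2}$, every policy with a smallest TBox among those optimal up to $n$ objects fails on a larger instance.*

The proof is in Appendix A.8.

## 7 RELATED WORK

**Minimal hypotheses.** The closest work is Anonymous (2027), whose networks, pool and size measure we adopt. Short consistent hypotheses generalize to their training distribution (Blumer et al., 1987), which is the basis of bounded fitting for description logics (ten Cate et al., 2023; Funk et al., 2026). Our results concern larger instances and do not contradict this. Our cutoff is the graph analogue of the length complexity of Chen et al. (2025). They show that minimum-complexity interpolation is optimal when the target and the hypothesis are measured in the same way. We quantify the loss when the target is a small network and the hypothesis is a small logical description. Yehudai et al. (2021) attribute failures of size generalization to unseen local structures, whereas in Theorem 3(a) the failure outlasts a complete training set by an exponential. Tahmasebi & Weber (2026) study statistical rates for size generalization.

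**GNNs and logic.** Max-aggregation GNNs have the expressive power of modal logic; see the survey of Kuusisto & Lutz (2026). Proposition 1 uses standard witness selection, as in the tree models of modal logic and the critical sets of Qi et al. (2017). Grohe & Rosenbluth (2024) study messages that depend on both ends of an edge. Comparing two objects predicate by predicate is a known source of exponential succinctness gaps (Etessami et al., 2002; Lutz et al., 2001), and Theorem 2(c) is in that tradition. What our lower bounds add is that, on sparse graphs, the gap stays hidden up to doubly exponential size.

**Codes and distributed algorithms.** A restriction resembles a round of the beeping model (Cornejo & Kuhn, 2010), where superimposed codes (Kautz & Singleton, 1964) are a standard tool (Davies, 2023). Our hash tests follow Valiant & Vazirani (1986), and Lemma 1(b) is a version of the conflict resolution of Komlós & Greenberg (1985). Removing low-degree objects in passes, together with cover-free families, comes from Barenboim & Elkin (2010).

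## 8 CONCLUSION

Small instances can determine a Boolean R-GNN without determining its smallest correct explanation. For two-layer networks of constant bandwidth on sparse graph classes, the worst-case instance size is constant without minimization, exponential for smallest DNFs, and doubly exponential for smallest TBoxes. Restricting the decoder to the network's own features therefore saves an exponential in instance size, in addition to making the search easier. Checking each conjunction against the network's messages saves the other.

## A PROOFS

### A.1 PROOF OF PROPOSITION 1

*Part (a).* Every combination of a label and the truth value of $\exists r.\top$ occurs with at most two objects. This gives correct DNFs $C_y$ for the at most $2^{k+1}$ layer-1 vectors, of total size $O(k2^k)$.

Take a star with at most $d$ leaves whose center is in the target. Let $x$ be the layer-1 embedding of the center, and $a$ its layer-2 aggregate. Form the conjunction of

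- the $k$ literals of the center's label, and $C_x$;
- $\exists r.C_y$ for each layer-1 embedding $y$ of a leaf;
- $\neg\exists r.C_y$ for each $y$ with $\mu(x,y)\not\le a$.

Any object that satisfies this conjunction has embedding $x$, receives all layer-2 messages that the center receives, and receives none that exceeds $a$. So it has aggregate $a$ and is in the target.

Conversely, let $o$ be in the target in any graph. If $o$ is isolated, it satisfies the conjunction of its one-object star. Otherwise, for each of the $d$ coordinates, select a neighbor whose message is largest there. In the star on $o$ and the selected neighbors, $o$ has the same layer-1 embedding and the same layer-2 aggregate. So $o$ satisfies the conjunction of this star.

The disjunction of these conjunctions is therefore correct. There are at most $2^k(2^k+1)^d$ of them, each of size $O(2^k)$.

*Part (b).* An isolated object is a star. For any other object, select $d$ neighbors for each network as above. The resulting star has at most $2d+1$ objects and preserves the layer-2 embedding of the center in both networks.

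*Part (c).* The label, the object's own layer-1 embedding and the set of its neighbors' layer-1 embeddings determine its layer-2 embedding. So the features of the pool determine membership in the target. Every vector of feature values, in either layer, occurs at the center of a star with at most one leaf per label. A DNF consistent with these stars is thus correct.

*Part (d).* Let $\mathcal T^*$ be correct of size $S$, and let $\mathcal T$ be a smallest TBox consistent with $\mathcal Q_n$. Then $\mathcal T$ has size at most $S$. Suppose that they disagree on an object $o$ of a state $G$.

Build a tree whose root is a copy of $o$. For each node of depth less than $S$, copying an object $v$, and each restriction $\exists r.E$ of either TBox that holds at $v$, add a child that copies a neighbor of $v$ in $E$. The tree has at most $(2S+1)^S$ nodes, and adjacent nodes copy adjacent objects.

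By induction on $j$, a node of depth at most $S-j$ agrees with its original on all subconcepts of quantifier depth at most $j$. Indeed, a witness in the tree copies a witness in $G$, and a restriction true in $G$ has a witness among the children. So the TBoxes disagree at the root. The tree lies in $\mathcal Q$, which contradicts the consistency of $\mathcal T$ when $n\ge(2S+1)^S$. ∎

### A.2 BUILDING THE NETWORKS

For integers $z$ and $\theta$, we have $[z\ge\theta]=\mathrm{ReLU}(z-\theta+1)-\mathrm{ReLU}(z-\theta)$. So on Boolean inputs, a constant-depth ReLU MLP with $O(k)$ nonzero parameters can evaluate any constant-depth threshold circuit with $O(k)$ wires and small integer weights. This covers the equality tests, Hamming-weight tests and case distinctions used below.

In all our networks, $\mathsf{object}(o)$ sends $\mathbf 0$ and $p_i(o)$ sends the $i$-th unit vector. All other messages are Boolean and vanish outside the coordinates that we specify. Hence the first $k$ coordinates of the aggregate are the label.

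For $\mathsf{Match}$, an embedding is a pair $(\varphi,z)\in\{0,1\}\times\{0,1\}^k$. The atom $r(o,o')$ sends $o$ the bit $[z(o)=z(o')]$ in coordinate $k+1$. Given the aggregate $(\lambda,c)$, the update returns $(1,\lambda)$ if $\varphi=0$, and $(c,0^k)$ otherwise. Layer 1 thus stores the label, and layer 2 assigns $(1,0^k)$ exactly to $\mathsf{Match}$.

### A.3 PROOF OF THEOREM 1

*The network.* Call a label $(u,w)$ *valid* if $|u|\in\{m,2m\}$, and fix a label $*$ with $|u|=1$. The atom $r(o,o')$ sends $o$ a bit in coordinate $k+1$. The bit says whether the embedding of $o'$ is $(u,0^\ell)$, where $u$ consists of the first $2m$ bits of the embedding of $o$.

On the old embedding $\mathbf 0$, the update returns the label if it is valid, and $*$ otherwise. All these vectors are nonzero. On a nonzero old embedding and the aggregate $(u,w,c)$, it returns $(1,0,\dots,0)$ if $|u|=2m$, or if $|u|=m$ and $c=0$. Otherwise it returns $\mathbf 0$. This computes the target. For $n\ge2$, the decoder finds correct layer-1 concepts.

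*A cheap consistent DNF.* Let $M=\binom{2m}{m}$ and
$$\Phi=\bigsqcup_{|u|=m}\Big(\neg C_*\sqcap\mathop{\sqcap}_{i\in u}p_i\sqcap\neg\exists r.C_{(u,0^\ell)}\Big).$$
Each conjunction has size $1+2+m+3$, so their total size is $M(m+6)$.

The formula $\Phi$ is false on invalid labels. On a label with $|u|=m$, only the conjunction for $u$ can hold, and it gives the right answer. On a label with $|u|=2m$, the formula holds unless all $M$ labels $(u',0^\ell)$ with $|u'|=m$ occur among the neighbors. So $\Phi$ is consistent with $\mathcal Q_M$.

*Every correct DNF costs more.* Let $\Psi$ be correct. For $|u|=m$, let $e_{u,w}$ be the center, labeled $(u,w)$, of a star whose leaves realize every layer-1 vector except $(u,0^\ell)$. It is in the target. Let $\Psi_u$ be the set of conjunctions of $\Psi$ that hold at $e_{u,w}$ for some $w$.

The only negated restriction that a conjunction in $\Psi_u$ can contain is $\neg\exists r.C_{(u,0^\ell)}$. It must contain this literal, since adding the missing leaf takes the center out of the target. The sets $\Psi_u$ are therefore disjoint. We claim that each has total size at least $m+6$.

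Suppose first that every conjunction in $\Psi_u$ contains a positive literal $C_y$. Then each holds at only one $e_{u,w}$. So there are at least $2^\ell$ of them, each of size at least 5, and the claim follows.

Otherwise, some $\gamma\in\Psi_u$, true at $e_{u,w}$, has no such literal. Let $I$ be the set of $i\in u$ for which $\gamma$ lacks $p_i$. Let $J$ be the set of $j\in\{1,\dots,2m\}\setminus u$ for which $\gamma$ lacks $\neg p_j$.

For $i\in I$ and $j\in J$, relabel the center to $(u',w)$ with $u'=(u\setminus\{i\})\cup\{j\}$. The center leaves the target, because a leaf $(u',0^\ell)$ is present. The only literal of $\gamma$ that can become false is $\neg C_{(u',w)}$, so $\gamma$ contains it. If $I\cup J\ne\emptyset$, flipping one position of $I\cup J$ makes the label invalid, so in the same way $\gamma$ contains $\neg C_*$. Hence
$$|\gamma|\ge4+(m-|I|)+2(m-|J|)+2|I||J|+2\,[I\cup J\ne\emptyset].$$
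If $J=\emptyset$, this is at least $4+2m\ge m+6$. If $J\ne\emptyset$, then $2|I||J|\ge|I|$, so it is again at least $m+6$. This proves the claim.

Finally, take a center with $|u|=2m$ whose leaves realize all layer-1 vectors. It is in the target, and a conjunction that holds there contains no negated restriction. That conjunction lies in no $\Psi_u$. So the total size of $\Psi$ exceeds that of $\Phi$, and the decoder does not return $\Psi$.

*Parameters.* For large $k$, choose $\ell\in\{\lceil\log k\rceil,\lceil\log k\rceil+1\}$ with $k-\ell$ even. Then $M\ge4^m/(2\sqrt m)=\Omega(2^k/k^{3/2})$. ∎

### A.4 THE UPPER BOUNDS OF THEOREM 2

A *test with $b$ equations* is a set $T=\{z\in\mathbb F_2^k:Hz=c\}$, where $H$ has $b$ rows. We also write $T$ for the set of objects with a label in $T$. A parity of $k$ bits has a TBox of size $O(k)$ and, by repeated halving, a concept of size $O(k^2)$. So $T$ has a TBox of size $O(kb)$ and a concept of size $O(k^2b)$.

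A sequence of tests acts on a set $R$ of labels as follows: each test $T$ in turn deletes $x$ from $R$ if $T\cap R=\{x\}$.

**Lemma 1** (Tests)**.** *(a) For every power of two $D$, there are $O(D^2k)$ tests with $\log(2D)$ equations such that, for every label $x$ and every set $Y\not\ni x$ of at most $D$ labels, some test contains $x$ and misses $Y$.*

*(b) For $n\le2^k$, there is a sequence of $O(nk)$ tests with at most $k+1$ equations that empties every set of at most $n$ labels.*

*Proof.* Choose $H$ and $c$ uniformly at random, with $\log(2D)$ rows. Each label lies in $T$ with probability $1/(2D)$, and these events are pairwise independent. For $x$ and $Y$ as in (a), it follows that
$$\Pr[x\in T,\ T\cap Y=\emptyset]\ge\frac1{2D}-\frac{D}{4D^2}=\frac1{4D}.\tag{1}$$

For (a), take $4Dk(D+1)$ independent tests. They all fail for a given pair $(x,Y)$ with probability at most $e^{-k(D+1)}$, and there are at most $2^{k(D+1)}$ pairs.

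For (b), use phases $D=2^{\lceil\log n\rceil},\dots,2,1$. Phase $D$ must reduce every set of at most $D$ labels to at most $D/2$ labels. Take $64Dk$ independent tests for it, and fix a nonempty starting set. Call a test a success if it deletes a label or the set already has at most $D/2$ labels.

Summing (1) over the labels still present shows that each test succeeds with conditional probability at least $1/8$. The number of successes therefore dominates a binomial variable with mean $8Dk$. By the Chernoff bound, it is at most $4Dk$ with probability at most $e^{-Dk}$. Since $D$ successes suffice and there are at most $2^{Dk}$ starting sets, some choice of tests works for all of them. The phases have $O(nk)$ tests in total. ∎

Given tests $T_1,\dots,T_t$, define $A_0=\top$ and
$$B_j=A_{j-1}\sqcap T_j,\qquad A_j=A_{j-1}\sqcap\neg\mathrm{Pure}(B_j),\qquad F=\bigsqcup_{j=1}^t\mathrm{Det}(B_j).$$
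We call the objects in $A_j$ *active* after step $j$. Apart from the definitions of the tests, this TBox has size $O(kt)$.

**Lemma 2** (Peeling)**.** *In every state where $A_t$ is empty, $F$ defines $\mathsf{Match}$.*

*Proof.* We know that $F\subseteq\mathsf{Match}$. Let $u,v$ be adjacent with equal labels, and let $j$ be the first step that deactivates one of them, say $u$. Then $u\in\mathrm{Pure}(B_j)$. The object $v$ is in $A_{j-1}$ and has the label of $u$, so $v\in B_j$. Thus both are in $\mathrm{Det}(B_j)$. ∎

*Sparse classes.* Let $D$ be the least power of two with $D\ge2\delta$. A *pass* runs through the $O(k)$ tests of Lemma 1(a).

Consider an active object with label $x$ and at most $D$ active neighbors at the start of a pass. Some test contains $x$ and misses all other labels of these neighbors. If the object is still active at that test, it is pure and is deactivated.

By sparsity, fewer than half of the active objects have more than $D$ active neighbors. So $\lceil\log n\rceil$ passes deactivate every object of a state in $\mathcal Q_n$. The TBox has size $O(k^2\log n)$, including the definitions of the tests.

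*All graphs.* Use the sequence of Lemma 1(b), and let it act on the set $R$ of labels of the state. By induction, the labels of active objects stay within $R$. Indeed, if $T_j\cap R=\{x\}$, then all objects in $B_j$ have label $x$, so they are all pure, and every active object labeled $x$ is deactivated. Hence $A_t$ is empty. There are $O(nk)$ steps, each of size $O(k^2)$.

*A correct TBox.* Let $L_x$ be the conjunction of the literals of label $x$. Then $\bigsqcup_x(L_x\sqcap\exists r.L_x)$ defines $\mathsf{Match}$ with $2^k$ restrictions and size $O(k2^k)$. ∎

### A.5 THE LOWER BOUNDS OF THEOREM 2

The first lemma holds in any signature.

**Lemma 3** (Invisible edges)**.** *Let $u,v$ be objects of a state. Suppose that, for every restriction $\exists r.E$ of a TBox, whenever one of $u,v$ satisfies $E$, the other satisfies $\exists r.E$. Then adding the edge $uv$ changes the extension of no subconcept of the TBox.*

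*Proof.* We use induction on subconcepts, following the order of the definitions. The only case that involves the new edge is $\exists r.E$. The extension of $E$ is unchanged, and only $u$ and $v$ gain a neighbor. If that neighbor satisfies $E$, then $\exists r.E$ already held. ∎

*Forests.* Let $\mathcal T$ have at most $h$ restrictions, where $1\le h<2^k$. Let $U_x$ be the tree of depth $h$ with root label $x$ in which every node of depth less than $h$ has one child for each label other than its own. It has at most $2^{kh}$ nodes. The neighbors of a node of depth less than $h$ carry exactly the labels other than its own. Induction on $j$ therefore gives:

$(\dagger)$ Nodes of these trees that have equal labels and depth at most $h-j$ agree on all concepts of quantifier depth at most $j$.

For a restriction $\exists r.E$ of $\mathcal T$, the concept $E$ has quantifier depth at most $h-1$. So there is a set $X_E$ of labels such that a node of depth at most one satisfies $E$ exactly when its label is in $X_E$. Since $h<2^k$, there is a label $x$ such that no $X_E$ equals $\{x\}$.

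Take two copies of $U_x$, with roots $u$ and $v$. If one root satisfies $E$, then $X_E$ contains $x$, and hence also some $y\ne x$. The other root has a child labeled $y$, so it satisfies $\exists r.E$. By Lemma 3, joining the roots does not change the output of $\mathcal T$. But it changes $\mathsf{Match}$ from $\emptyset$ to $\{u,v\}$.

So $\mathcal T$ errs on a forest with at most $2^{kh+1}$ objects. Taking $h=2^k-1$ proves the lower bound in (c). Taking $h$ to be the size of $\mathcal T$ proves the lower bound in (a).

*All graphs.* Fix a set $X$ of $\nu$ labels. For $Z\subseteq X$, let $K_Z$ be the complete bipartite graph with one left object for each label in $X$ and one right object for each label in $Z$. The left objects in $\mathsf{Match}$ are those with a label in $Z$.

**Lemma 4** (Bipartite graphs)**.** *Let $\mathcal T$ have $q$ restrictions, which may include number restrictions. If $\mathcal T$ is consistent with all $K_Z$, then $q\ge\nu$. If $\varepsilon>0$ and $q\le2\varepsilon^2\nu$, then on some $K_Z$ it misclassifies more than $(\frac12-\varepsilon)\nu$ left objects.*

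*Proof.* All left objects have the same neighbors, so each restriction has the same truth value on all of them. These $q$ bits and the label determine the output. As $Z$ varies, $\mathcal T$ therefore accepts at most $2^q$ different subsets of $X$ on the left. This gives the first claim.

By Hoeffding's inequality, a uniformly random $Z$ agrees with a fixed subset on at least $(\frac12+\varepsilon)\nu$ labels with probability at most $e^{-2\varepsilon^2\nu}$. Since $2^qe^{-2\varepsilon^2\nu}<1$, the second claim follows from the union bound. ∎

Taking $\nu=\lfloor n/2\rfloor$ proves the lower bound in (b), and completes the proof of Theorem 2. ∎

### A.6 PROOF OF THEOREM 3

*Part (a).* A TBox consistent with $\mathcal Q_n$ is consistent with every sample from it. By Theorem 2(a), any TBox within a factor $\alpha$ of the optimum thus has size $O(\alpha k^2\log n)$. For small enough $c$, this is less than $2^k$, so the TBox is incorrect by Theorem 2(c). Taking $\alpha=1$ gives $N\ge2^{\Omega(2^k/k^2)}$. Proposition 1(d) with $S=O(k2^k)$ gives $N\le2^{O(k^22^k)}$.

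*Part (b).* By Theorem 2(b), the TBox has $q=O(nk^3)$ restrictions. Choose an integer $C$ so that $\nu=Cnk^3$ satisfies $q\le2\varepsilon^2\nu$, and apply Lemma 4. ∎

### A.7 PROOF OF THEOREM 4

By Theorem 2(c), an $\mathcal{ALCI}$ concept of size less than $2^k$ is incorrect.

*Part (a).* Every edge of a star has an end with only one neighbor. If the two labels are equal, this end is in $\mathrm{Pure}(\top)$. So $\mathrm{Det}(\top)$ defines $\mathsf{Match}$ on stars, and it has size $O(k)$. Completeness of the stars was shown in Section 3.

*Part (b).* Let $n\le2^k$, and take the tests of Lemma 1(a) for the least power of two $D\ge n$. Consider $\sqcap_T(\neg T\sqcup\exists r.T)$. An object in $\mathsf{Match}$ satisfies every conjunct. For any other object of a state in $\mathcal Q_n$, some test contains its label and misses the labels of its neighbors, so that conjunct fails. The concept is thus consistent with $\mathcal Q_n$. It has size $O(n^2k^4)$, which is below $2^k$ when $n$ is at most a small constant times $2^{k/2}/k^2$.

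*Part (c).* Take $D$ and the $O(k)$ tests used for sparse classes in Appendix A.4. Define $A_0=\top$ and $A_{t+1}=(\ge D{+}1\ r.A_t)$, so that $A_t$ has size $t+1$. By induction, $A_{t+1}\subseteq A_t$. By sparsity, $A_{t+1}$ has fewer than half as many objects as a nonempty $A_t$. Hence $A_{\lceil\log n\rceil}$ is empty on $\mathcal Q_n$.

For an edge with equal labels, take the last $t$ such that $A_t$ contains both ends. One end has at most $D$ neighbors in $A_t$, so it is in $\mathrm{Pure}(A_t\sqcap T)$ for some test $T$. Therefore
$$\bigsqcup_{t<\lceil\log n\rceil}\ \bigsqcup_T\ \mathrm{Det}(A_t\sqcap T)$$
is consistent with $\mathcal Q_n$. Its size is $O(k^2\log n\,(k^2+\log n))$. This is below $2^k$ when $\log n$ is at most a small constant times $2^{k/2}/k$.

It remains to show that correct concepts with number restrictions have size at least $2^k$. Given an object of any graph, form the tree of non-backtracking walks from it, cut off at a depth $h\ge1$ no smaller than the quantifier depth of the concept. The neighbors of each node of depth less than $h$ correspond bijectively to those of its original. By induction, the root agrees with its original on the concept, and it also agrees on $\mathsf{Match}$. So a concept that is correct on forests is correct on all graphs. Lemma 4 with $\nu=2^k$ finishes the proof. ∎

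### A.8 PROOF OF THEOREM 5

Let $\mathsf{Dead}=\mathsf{here}\sqcap\neg\exists\mathsf{in}^-.\mathsf{Match}$. Consider the rule that accepts a transition exactly when the count of $\mathsf{Dead}$ does not increase. It enters a room that contains a match. After that, every applicable action is a report, which is accepted and reaches the goal. No plan has fewer than two steps, so the rule is optimal.

*Part (a).* Extend the network of Appendix A.2, replacing $\varphi$ by a two-bit layer counter. Layer 1 stores the label in $z$, and layer 2 stores the $\mathsf{Match}$ bit in $z_1$. The atom $\mathsf{in}(a,\rho)$ sends $z_1(a)$ to $\rho$ in coordinate $k+2$, and $\mathsf{here}(\rho)$ sends 1 in coordinate $k+3$. From these two coordinates, layer 3 computes the $\mathsf{Dead}$ bit. The readout sums the final embeddings of each state and gives a transition the score $\frac12$ minus the change in the count of $\mathsf{Dead}$. Choosing a successor of highest score follows the rule.

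*Part (b).* The relation $r$ is a forest on all objects, with the rooms isolated. So in $\mathsf{Dead}$ we can replace $\mathsf{Match}$ by the TBox for forests from Appendix A.4.

*Part (c).* Let the TBox have $q<2^k/6$ restrictions, and let $h=\max\{q,1\}$. Place two copies of every tree $U_x$ of depth $h$ in each room. Consider the initial state and its two successors.

In each of these three states, a restriction over a role other than $r$ has the same value on all items of a room. Hence $(\dagger)$ holds within each of the six pairs of a state and a room. Each restriction $\exists r.E$ thus gives six sets $X_E$. Since $6q<2^k$, there is a label $x$ such that none of these sets equals $\{x\}$.

For $i\in\{1,2\}$, obtain the instance $P_i$ by joining the roots of the two copies of $U_x$ in room $\rho_i$. This is the only edge with equal labels, so $P_i$ is an instance of Pairs, and every plan for it enters $\rho_i$. As in Appendix A.5, Lemma 3 shows that the new edge changes no extension in any of the three states. The policy therefore allows the same first actions in $P_1$ and $P_2$, and it fails on at least one of them.

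The final statement follows by comparing the sizes in (b) and (c). ∎
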